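# A Short Convergence Proof for a Stochastic Approximation Method in Single Leg Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that a known stochastic approximation method converges w.p.1 to optimal protection levels on a single flight leg. The capacity is an integer, the demands are independent and integer valued, and the fare classes arrive in nondecreasing order of fare. The step sizes of each class are positive and square summable, with infinite sum. The optimal protection levels need not be unique. Apart from elementary facts about concave functions, the proof uses only the convergence of martingales with bounded second moments.

## 1 Introduction

An airline that sells its cheap tickets first must decide how many seats to hold back for the customers who come later. These numbers are called protection levels. When the demand distributions are unknown, they can be learned by making a small correction after each departure. The analysis is delicate, because the correction for one fare class is computed from the current protection levels of the later classes, and it can be biased while those levels are wrong.

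Our goal is to give a simple proof of Proposition 1 of the source paper, which asserts that one such method converges. We take this to be its main theorem, and we do not treat its two results on flight networks. The source paper states the proposition without proof. The closest earlier work is the full analysis of the discrete demand problem by Kunnumkal and Topaloglu (2009).

Our proof never estimates the bias. We center each step direction at its own conditional mean, biased or not. The accumulated noise then converges w.p.1, and the rest of the argument takes place on one sample path. On this path, convergence for the later classes makes their rounded levels exactly optimal after finitely many iterations. From then on, the current class has no bias, and a monotonicity argument shows that it converges too.

Section 2 describes the method and states the result, and Section 3 proves it. We credit earlier ideas where we use them.

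## 2 The Single Leg Problem

A flight leg has $c$ seats, where $c$ is a positive integer. Fare classes $1,\dots,n$ arrive in this order and pay fares $0<r_1\le\dots\le r_n$. Their demands $D=(D_1,\dots,D_n)$ are independent and take nonnegative integer values.

### 2.1 Dynamic Programming Formulation

Let $v_j(x,d)$ be the optimal expected revenue from classes $j,\dots,n$ when the remaining capacity is $x\in[0,c]$ and class $j$ has demand $d$. With $v_{n+1}=0$, the optimality equations read $v_j(x,d)=r_jx+h_j(x,d)$, where

$$
h_j(x,d)=\max_{[x-d]^+\le y\le x}f_j(y),\qquad f_j(y)=-r_jy+\mathbb E\{v_{j+1}(y,D_{j+1})\}.
$$

Eliminating $v_j$, we obtain

$$
f_n(x)=-r_nx,\qquad f_{j-1}(x)=(r_j-r_{j-1})\,x+\mathbb E\{h_j(x,D_j)\}. \tag{1}
$$

The optimal protection levels for class $j$ are the maximizers of $f_j$ over $[0,c]$, and we denote their set by $Y_j$. The next lemma is classical; see Brumelle and McGill (1993). We include its proof, since we also need formula (2), which goes back to Karush (1959).

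**Lemma 1.** *Each $f_j$ is concave on $[0,c]$ and affine on $[m,m+1]$ for $m=0,\dots,c-1$. Hence $Y_j=[a_j,b_j]$ for some integers $a_j\le b_j$. Furthermore, $b_1\ge\dots\ge b_n$.*

*Proof.* The function $f_n$ is linear. Suppose that $f_j$ has the stated form, and take any $z_j\in Y_j$. By concavity, $f_j$ attains its maximum over an interval at the point nearest to $z_j$. Thus

$$
h_j(x,d)=\begin{cases}
f_j(x)&\text{if } x<z_j\\
f_j(z_j)&\text{if } z_j\le x\le z_j+d\\
f_j(x-d)&\text{if } x>z_j+d.
\end{cases} \tag{2}
$$

In words, we cut the graph of $f_j$ at a peak and insert a horizontal piece of length $d$. Taking $z_j=b_j$ and $d$ an integer, we see that $h_j(\cdot,d)$ is concave, affine on each $[m,m+1]$ and nondecreasing on $[0,b_j]$. It is also bounded uniformly in $d$. By (1) and $r_j\ge r_{j-1}$, the first three properties pass to $f_{j-1}$, and the third gives $b_{j-1}\ge b_j$. ∎

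### 2.2 Stochastic Approximation Method

For $x\in[0,c]$ and a vector of protection levels $z\in\{0,\dots,c\}^n$, let $\rho_{n+1}=0$ and

$$
\rho_j(x,z,D)=\begin{cases}
\rho_{j+1}(x,z,D)&\text{if } x<z_j\\
r_j&\text{if } z_j\le x\le z_j+D_j\\
\rho_{j+1}(x-D_j,z,D)&\text{if } x>z_j+D_j.
\end{cases} \tag{3}
$$

The step direction for class $j$ is

$$
s_j(x,z,D)=-r_j+\rho_{j+1}(x,z,D).
$$

It lies in $[-r_j,\,r_n-r_j]$ and involves $z_i$ and $D_i$ only for $i>j$. Let $\mathcal O(\cdot)$ denote rounding to a nearest integer, with any rule for ties. The method of the source paper is as follows.

**Algorithm 1**

**Step 1.** Choose $c\ge y_1^1\ge\dots\ge y_n^1\ge0$ and let $k=1$.

**Step 2.** Let $z^k=(\mathcal O(y_1^k),\dots,\mathcal O(y_n^k))$. Then draw the demand vector $D^k$ and let $s_j^k=s_j(y_j^k,z^k,D^k)$. With $y_{n+1}^{k+1}=0$, compute for $j=n,\dots,1$

$$
y_j^{k+1}=\max\Big\{\min\big\{[y_j^k+\alpha_j^ks_j^k]^+,\,c\big\},\ \mathcal O(y_{j+1}^{k+1})\Big\}. \tag{4}
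$$

**Step 3.** Replace $k$ by $k+1$ and return to Step 2.

Let $\mathcal F^k$ be the $\sigma$-algebra generated by the history just before $D^k$ is drawn, including $y^k$ and $z^k$. As in the source paper, $D^k$ given $\mathcal F^k$ is distributed as $D$.

**Proposition 1.** *In the setting above, suppose that for every $j$ the step sizes $\alpha_j^k$ are positive numbers with $\sum_k\alpha_j^k=\infty$ and $\sum_k[\alpha_j^k]^2<\infty$. Then, w.p.1, there are optimal protection levels $y_j^*\in Y_j$ such that*

$$
\lim_{k\to\infty}|y_j^k-y_j^*|=0\qquad\text{for all } j=1,\dots,n.
$$

When $Y_j$ contains more than one point, the limit may depend on the sample path. Equal fares are allowed, the demands need no moments, and the step sizes of different classes may be unrelated.

## 3 A Sample Path Proof of Convergence

We call $g$ a subgradient of a concave function $f$ at $x\in[0,c]$ if $f(y)\le f(x)+g\,(y-x)$ for all $y\in[0,c]$. By concavity, it is enough that this holds for all $y\in[0,c]$ near $x$.

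### 3.1 Mean Step Directions

Let $g_j(x,z)=\mathbb E\{s_j(x,z,D)\}$. The next lemma verifies the property that motivates (3) in the source paper.

**Lemma 2.** *If $z_i\in Y_i$ for all $i>j$, then $g_j(x,z)$ is a subgradient of $f_j$ at $x$ for every $x\in[0,c]$.*

*Proof.* This is clear for $j=n$, since $g_n=-r_n$. Assume it for $j$, and let $z_i\in Y_i$ for all $i\ge j$. Define $\gamma(x,d)$ to be $g_j(x,z)$, $0$ and $g_j(x-d,z)$, respectively, in the three cases of (2).

Then $\gamma(x,d)$ is a subgradient of the concave function $h_j(\cdot,d)$ at $x$. Indeed, in the first and third cases, $h_j(\cdot,d)$ agrees near $x$ with $f_j(\cdot)$ and $f_j(\cdot-d)$, respectively. In the second case, $x$ maximizes $h_j(\cdot,d)$.

Since $D_j$ is independent of the later demands, conditioning on $D_j$ in (3) gives

$$
g_{j-1}(x,z)=r_j-r_{j-1}+\mathbb E\{\gamma(x,D_j)\}.
$$

Taking expectations in the subgradient inequality for $h_j(\cdot,D_j)$ and using (1), we obtain the claim for $j-1$. ∎

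### 3.2 A Deterministic Recursion

The next lemma involves no probability. Summing the noise first and then arguing along a path is an idea of Blum (1954). Adding the tail of the noise series to the iterate is also a standard device; see Kushner and Yin (2003).

**Lemma 3.** *Let $f$ be continuous and concave on $[0,c]$, and let $b$ be a maximizer. Let $g^k$ be a subgradient of $f$ at $y^k\in[0,c]$. Suppose that the numbers $\alpha^k>0$ and $s^k$ satisfy the following conditions.*

*(i) We have $\sum_k\alpha^k=\infty$ and $\alpha^ks^k\to0$, and the series $\sum_k\alpha^k(s^k-g^k)$ converges.*

*(ii) For every $k$, $y^{k+1}$ lies in the closed interval with endpoints $b$ and $y^k+\alpha^ks^k$.*

*Then $y^k$ converges to a maximizer of $f$.*

*Proof.* Let

$$
w^k=y^k+\sum_{\ell\ge k}\alpha^\ell(s^\ell-g^\ell),
$$

so that $w^k-y^k\to0$. If $w^k\to b$, we are done. Otherwise, after reflecting $[0,c]$ if necessary, there is $\delta>0$ such that $w^k>b+2\delta$ for infinitely many $k$. Choose $K$ so that $|w^k-y^k|\le\delta$ and $|\alpha^ks^k|\le\delta$ for all $k\ge K$.

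Consider any $k\ge K$ with $w^{k+1}>b+2\delta$. Then $y^{k+1}>b+\delta$, so (ii) gives $y^{k+1}\le y^k+\alpha^ks^k$. Hence $y^k>b$, which implies $g^k\le0$. Therefore

$$
w^{k+1}-w^k=y^{k+1}-y^k-\alpha^k(s^k-g^k)\le-\alpha^k|g^k|. \tag{5}
$$

In particular, $w^k>b+2\delta$ as well. This inequality thus propagates backward to $K$ from arbitrarily large indices, so both it and (5) hold for all $k\ge K$.

It follows that $w^k$ is eventually nonincreasing and bounded below, so $w^k$ and $y^k$ have a common limit $y^*$. Summing (5) gives $\sum_k\alpha^k|g^k|<\infty$, and hence $\liminf_k|g^k|=0$. Since $0\le f(b)-f(y^k)\le c\,|g^k|$, continuity yields $f(y^*)=f(b)$. ∎

### 3.3 Proof of Proposition 1

Let $g_j^k=g_j(y_j^k,z^k)=\mathbb E\{s_j^k\mid\mathcal F^k\}$. The partial sums of

$$
\sum_k\alpha_j^k\,(s_j^k-g_j^k) \tag{6}
$$

form a martingale with second moments at most $r_n^2\sum_k[\alpha_j^k]^2<\infty$. A martingale with uniformly bounded second moments converges w.p.1; see Williams (1991, Section 12.1). Fix a sample path on which (6) converges for every $j$. Since $|s_j^k|\le r_n$ and $\alpha_j^k\to0$, condition (i) of Lemma 3 holds on this path for every class.

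We show that $y_j^k$ converges to a point of $Y_j$ by induction on $j=n,\dots,1$. Suppose that this holds for all classes $i>j$, which is vacuous for $j=n$. For all large $k$ and all $i>j$, the distance from $y_i^k$ to $Y_i$ is less than $1/2$. Since $Y_i$ is an interval with integer endpoints, every nearest integer to $y_i^k$ lies in $Y_i$. This has two consequences for all large $k$.

First, $g_j^k$ is a subgradient of $f_j$ at $y_j^k$, by Lemma 2.

Second, $\mathcal O(y_{j+1}^{k+1})\le b_{j+1}\le b_j$ by Lemma 1, where we set $b_{n+1}=0$. The update (4) projects $y_j^k+\alpha_j^ks_j^k$ onto the interval $[\mathcal O(y_{j+1}^{k+1}),c]$, which therefore contains $b_j$. Thus condition (ii) of Lemma 3 holds with $b=b_j$.

After discarding finitely many iterations, Lemma 3 shows that $y_j^k$ converges to a point of $Y_j$. This completes the induction. ∎

The proof also shows that, w.p.1, the rounded levels $z^k$ are optimal at all but finitely many iterations.

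### 3.4 Comparison with Earlier Work

Induction over the stages is the established approach to such results. It is used by van Ryzin and McGill (2000) for continuous demands, by Kunnumkal and Topaloglu (2008) for base stock levels, and by Kunnumkal and Topaloglu (2009) for the present problem. Huh and Rusmevichientong (2014) quantify the bias of a related method to bound its average cost. Our argument gives no rate of convergence.

The following account of Kunnumkal and Topaloglu (2009) is from memory, as we did not have the full text at hand. They show that the step directions are stochastic subgradients when the later estimates are close to optimal, and we claim no credit for this observation or for Lemma 2. They then bound the bias through the distances of the later estimates from their optimal sets. They carry a summability property of these errors through the induction and apply the supermartingale convergence theorem to a squared distance.

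The simplification here comes from treating the noise once, before the induction starts. The induction hypothesis is then just the statement of the proposition, and we need no bias bound, no summability of the bias and no recursion for squared distances. The iteration after which the rounded levels stay optimal need not be a stopping time, but this is irrelevant on a fixed path. Finally, Lemma 3 handles the moving projection interval and multiple optima in the same argument, and it gives convergence to a single point directly.
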